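# Dimension-Free Bounds on the Value of Convex Prior Knowledge in Spherically Symmetric Location Problems

Claude

*Autonomous unpublished manuscript*

## Introduction

A vector $X=\theta+Z$ is observed in $\mathbb R^p$, $p\ge3$. The error $Z$ has a known spherically symmetric distribution, scaled so that $E\|Z\|^2=p$, and $\theta$ is believed to lie in a nonempty closed convex set $G$. We ask how much this belief is worth. Under squared error loss, the gain of an estimator $\delta$ over $X$ is

$$g(\theta,\delta)=E\|Z\|^2-E\|\delta(X)-\theta\|^2 .$$

Put

$$v(G)=\sup_\delta\ \inf_{\theta\in G}g(\theta,\delta),\qquad v^*(G)=\sup_{\delta:\ g(\cdot,\delta)\ge0\text{ on }\mathbb R^p}\ \inf_{\theta\in G}g(\theta,\delta).$$

Thus $p-v(G)$ is the minimax risk when $\theta\in G$ is certain. The number $v^*(G)$ is what can be guaranteed on $G$ by an estimator that remains minimax on all of $\mathbb R^p$.

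Bock and Klembeck (1982) used the principal curvatures of a smooth $G$ to construct minimax estimators that shrink toward it, for the densities studied by Berger (1975). For normal errors, Bock (1982) treated polyhedra and Kuriki and Takemura (2000) treated piecewise smooth boundaries. These results establish domination but do not identify the attainable gain. The estimators leave $X$ unchanged when it falls in $G$, so they gain almost nothing deep inside a large region.

On the side of optimality, for normal errors, fixed $p$ and a fixed smooth bounded $G$, one has $v(tG)\sim4\lambda(G)/t^2$ as $t\to\infty$, where $\lambda$ is the first Dirichlet eigenvalue. (See Berkhin and Levit (1980) and Bickel (1981).) Neykov (2023) determined $p-v(G)$ up to universal factors for normal errors and convex $G$. That does not determine the order of $v(G)$ when the minimax risk is of order $p$, as it is when the prior knowledge is vague.

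We show that one geometric constant determines this order. Let $G_r$ be the set of points at distance less than $r$ from $G$. Let $h(G_r)$ be its Cheeger constant, the infimum of surface area divided by volume over its subsets. Define the *effective codimension* $k$ of $G$ by

$$h(G_{\sqrt k})=\sqrt k ,$$

with $k=0$ if $h(G_r)$ vanishes. For an affine subspace, $k$ is the ordinary codimension.

Suppose that $E\|Z\|^4\le\beta p^2$. No density is required. The following statements hold up to factors depending on $\beta$ alone, and not on $p$ or $G$.

* For every closed convex $G$, $v(G)$ is of order $k$ (Theorem 1).
* If $k\ge3$, then $v^*(G)$ is also of order $k$. It is attained in order by an estimator that depends on the standardized error distribution only through one constant (Theorem 2).
* If $G$ contains a ball of radius one, then $v^*(G)$ is of the order of a Hardy constant of $G_{\sqrt k}$, however small $k$ may be (Theorem 3).

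For normal errors, Theorem 1 also gives $v(G)$ within a factor of two. Theorem 4 expresses the order of $k$ through the curvature sum that appears in Bock and Klembeck's proof. Theorem 5 extends the domination in Theorem 2, though not its optimality, to concave losses. The numerical constants have not been optimized.

The upper bounds on the gain rest on an information inequality of van Trees type for priors that have been projected onto $G$. Such priors may be singular. (Young (2026) relaxes the boundary condition in van Trees' inequality in a different way.) The estimators of Theorems 1 and 2 are built from a maximal flow in the sense of Strang (1983). The connection between gains and Dirichlet integrals goes back to Brown (1971). Shrinkage toward a point without Berger's condition on the density goes back to Brandwein (1979).

## Estimators

Let $P(x)$ be the point of $G$ nearest to $x$, and let $d(x)=\|x-P(x)\|$, so that $G_r=\{d<r\}$. The letters $c$ and $C$ denote positive universal constants. For an open convex set $A$ put

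$$h(A)=\inf_{u\in C_c^\infty(A)}\frac{\int\|\nabla u\|}{\int|u|},\qquad \lambda(A)=\inf_{u\in C_c^\infty(A)}\frac{\int\|\nabla u\|^2}{\int u^2},\qquad H(A)=\inf_{u\in C_c^\infty(\mathbb R^p)}\frac{\int_{\mathbb R^p}\|\nabla u\|^2}{\int_Au^2}.$$

For a closed convex set these symbols refer to its interior. We use two known facts.

(i) $h(A)$ is the infimum of surface area divided by volume over convex bodies contained in $\bar A$ (Alter and Caselles (2009)).

(ii) $h(A)^2/4\le\lambda(A)\le\pi^2h(A)^2/4$. These are Cheeger's inequality and its converse for convex sets; see Brasco (2020).

Both are stated for bounded $A$, and extend to unbounded $A$ by intersecting with large balls.

If $0\in G$ and $t\ge1$, then $G_r\subset G_{tr}\subset tG_r$, so $h(G_r)/t\le h(G_{tr})\le h(G_r)$. Hence $h(G_r)$ is continuous and nonincreasing in $r$, and is either always zero or always positive. This shows that $k$ is well defined. Since $G_r$ contains a ball of radius $r$, we have $k\le p$.

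Write $Z=RU$, where $R=\|Z\|$ and $U$ is uniform on the unit sphere and independent of $R$. Let $S$ be independent of both, with density $ps^{p-1}$ on $[0,1]$. Call a vector field *regular* if it is smooth and bounded together with each of its derivatives. For regular $V$, the divergence theorem on the ball of radius $R$ gives

$$g(\theta,X-aV(X))=2a\,E\Big[\frac{R^2}{p}\operatorname{div}V(\theta+SZ)\Big]-a^2E\|V(\theta+Z)\|^2. \tag{1}$$

**Theorem 1.** Let $Z$ be spherically symmetric with $ER^2=p$ and $ER^4\le\beta p^2$. For every nonempty closed convex $G$,

$$\frac{k}{10^4\beta}\le v(G)\le36\beta k .$$

If $Z$ is standard normal, then also $e(G)\le v(G)\le2e(G)$, where

$$e(G)=\inf\Big\{3\int\|\nabla u\|^2+\frac14\int d^2u^2:\ u\in C_c^\infty(\mathbb R^p),\ \int u^2=1\Big\}.$$

**Remark.** The exponent four cannot be lowered. If $G$ is a ball of radius $a$, then $k\le p^2/a^2$. The estimator $P(X)$ gains at least $E(R-2a)_+^2\ge a^2\Pr(R>3a)$ throughout $G$. So if $v/k$ is bounded over all balls, then $\Pr(R>t)=O(t^{-4})$.

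**Proof of Theorem 1.** For $u\in C_c^\infty(\mathbb R^p)$ with $\int u^2=1$, put $J=4\int\|\nabla u\|^2$ and $D=\int d^2u^2$. Lemma 1 of the Appendix gives

$$v(G)\le3\beta J+2\sqrt{JD},\qquad\text{and, for normal }Z,\qquad v(G)\le J+\sqrt{JD}. \tag{2}$$

By (ii), we may take $u$ supported in $G_r$, so that $D\le r^2$, with $J\le\pi^2h(G_r)^2+\varepsilon$. If $k=0$, this gives $v(G)=0$. Otherwise take $r=\sqrt k$. Then $v(G)\le(3\pi^2\beta+2\pi)k\le36\beta k$, because $\beta\ge1$. In the normal case, $v(G)\le(\pi^2+\pi)k<15k$.

For the lower bound, assume $k>0$ and keep $r=\sqrt k$. We first choose an origin. For $\theta\in G$, convexity gives $\|x-\theta\|^2\ge\|P(x)-\theta\|^2+d(x)^2$. So with a standard normal error $\xi$, the estimator $P$ gains at least $E\,d(\theta+\xi)^2$. By the bound just proved, this expectation is at most $15k$ at some point of $G$. Take that point as the origin. The choice depends only on $G$.

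Let $j(x)=\inf\{t>0:x\in tG_r\}$. This function is sublinear and $1/r$-Lipschitz, and $G_r=\{j<1\}$. Since $G_{tr}\subset tG_r$ for $t\ge1$,

$$j(x)\le\max\{1,d(x)/r\}. \tag{3}$$

Therefore $pEj(U)^2=Ej(\xi)^2\le16$, and

$$Ej(U)\le4/\sqrt p . \tag{4}$$

Since $ER^3\le\sqrt\beta\,p^{3/2}$, we obtain $E[(R^2/p)j(Z)]\le4\sqrt\beta$. Markov's inequality, under the probability weighted by $R^2/p$, gives

$$E\big[(R^2/p)\,1\{j(Z)<8\sqrt\beta\}\big]\ge\tfrac12 .$$

On this event, $j(\theta+SZ)<9\sqrt\beta$ for every $\theta\in G$.

Lemma 2(a) provides a regular field $V$ with $\|V\|\le1$ and $\operatorname{div}V\ge0$ everywhere, and with $\operatorname{div}V\ge\sqrt k$ on $G_{r/4}\supset\{j<1/4\}$. Apply (1) to the field $V(x/L)$ with $L=36\sqrt\beta$. The gain at each $\theta\in G$ is at least $a\sqrt k/L-a^2$. Taking $a=\sqrt k/(2L)$ gives $v(G)\ge k/(5184\beta)$.

Finally, let $Z$ be normal and $G$ arbitrary. Since $J+\sqrt{JD}\le\frac32J+\frac12D$, (2) gives $v(G)\le2e(G)$. For the converse, take a prior on $G$, with marginal density $f$ for $X$. By Brown's identity, its Bayes risk is $p-J_f$, where

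$$J_f=4\int\|\nabla\sqrt f\|^2=E\|X-E[\theta\mid X]\|^2 .$$

By the minimax theorem, $v(G)$ is the infimum of $J_f$ over these priors. (For both facts see Johnstone (2019), Chapter 4.) The posterior mean lies in $G$, so $\int d^2f\le J_f$. Using smooth cutoffs of $\sqrt f$ in the definition of $e(G)$ gives $e(G)\le\frac34J_f+\frac14J_f=J_f$. Hence $e(G)\le v(G)$.

q.e.d.

The estimator in this proof may be worse than $X$ outside $G$. The next theorem removes that defect.

**Theorem 2.** Let $G$ be closed and convex with $k>2$. There is a regular field $V$, depending only on $G$, with the following property. Let $\gamma>0$, and let $Z$ be any spherically symmetric vector with

$$ER^2\le p,\qquad E\min\{R^2/p,\,1\}\ge\gamma .$$

Then the estimator

$$\delta_\gamma(X)=X-\frac{\gamma(k-2)}{600\sqrt k}\,V(X)$$

satisfies, for every $\theta\in\mathbb R^p$,

$$g(\theta,\delta_\gamma)\ge\frac{\gamma^2}{60000}\cdot\frac{(k-2)^2}{k+d(\theta)^2}. \tag{5}$$

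In particular, it dominates $X$ and is minimax.

**Note.** No fourth moment is needed here. When $G$ is a point, $k=p$ and (5) has the form of the usual James–Stein bound. When $G$ is a subspace, the condition $k>2$ is Stein's condition on its codimension.

**Proof of Theorem 2.** Take $r=\sqrt k$, with the origin and the function $j$ from the preceding proof. Put

$$N=\max\{1,j\},\qquad b=\frac{h(G_r)}2-\frac1r=\frac{k-2}{2\sqrt k}.$$

Lemma 2(b), applied to $G_r$, gives a regular field $V$ with

$$\operatorname{div}V\ge\frac{b}{2N^2},\qquad\|V\|^2\le\frac2{N^2}.$$

We compare both terms of (1) with $N(\theta)^{-2}$.

Sublinearity gives $N(\theta+SZ)\le N(\theta)(1+j(Z))$. Apply Jensen's inequality conditionally on $R$, and then (4). This yields

$$E\Big[\frac{R^2}{p}N(\theta+SZ)^{-2}\Big]\ge N(\theta)^{-2}\,E\frac{R^2/p}{(1+4R/\sqrt p)^2}\ge\frac{\gamma}{25}N(\theta)^{-2}.$$

Next let $y$ be a subgradient of the convex function $N$ at $\theta$, so that $\|y\|\le1/r$. Since $N\ge1$,

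$$N(\theta)\le N(\theta+Z)+|y^tZ|\le N(\theta+Z)(1+|y^tZ|).$$

Also $E(y^tZ)^2\le1/r^2<1/2$. Hence $EN(\theta+Z)^{-2}\le3N(\theta)^{-2}$.

It follows from (1) that

$$g(\theta,X-aV(X))\ge\Big(\frac{ab\gamma}{25}-6a^2\Big)N(\theta)^{-2}.$$

For $a=b\gamma/300$, the right side is $\gamma^2(k-2)^2/\{60000\,kN(\theta)^2\}$. By (3), $kN(\theta)^2\le k+d(\theta)^2$.

q.e.d.

For a very large region, $k$ is small and Theorem 2 does not apply. The two quantities $v^*$ and $v$ can then have different orders. Put $\eta=H(G_{\sqrt k})$, with $\eta=0$ if $k=0$.

**Theorem 3.** Let $Z$ and $G$ be as in Theorem 1.

(a) Always, $v^*(G)\ge c\,\eta/\beta^2$.

(b) If $k\ge3$, or if $G$ contains a ball of radius one, then $v^*(G)\le C\beta\eta$.

(c) If $G$ contains a closed ball of radius $\rho\ge0$ and $k+\rho\sqrt k\ge3$, then $k/144\le\eta\le\pi^2k/4$. Consequently, in this case,

$$c\,k/\beta^2\le v^*(G)\le v(G)\le36\beta k .$$

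**Remark.** No upper bound matching (a) is claimed when $k<3$ and $G$ contains no ball of radius one.

**Proof of Theorem 3.** If $k=0$, then $v^*(G)=0$ by Theorem 1. So let $r=\sqrt k>0$ and $A=G_r$.

We begin with the bounds on $\eta$ in (c). By (ii), $\eta\le\lambda(A)\le\pi^2k/4$. The set $A$ contains an open ball of radius $\rho+r$, and the hypothesis gives $h(A)/2-1/(\rho+r)\ge\sqrt k/6$. Thus $\eta\ge k/144$ by Lemma 2(b). The last assertion of (c) will follow from (a) and Theorem 1.

Suppose $k\ge3$. Then $\eta$ is of order $k$, so (b) follows from Theorem 1. With $T=R^2/p$, Jensen's inequality under the probability weighted by $T$ gives

$$E\min\{T,1\}\ge E\frac{T}{1+T}\ge\frac1{1+\beta}.$$

So (a) follows from Theorem 2. From now on, suppose $k<3$.

To prove (b), let $\delta$ have nonnegative gain everywhere and gain at least $g_0$ on $G$. Averaging over the prior density $u^2$ and using the last assertion of Lemma 1 gives

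$$g_0\int_Gu^2\le12\beta\int\|\nabla u\|^2 .$$

Hence $v^*(G)\le12\beta H(G)$. If the unit ball in $G$ is centered at the origin, then $A\subset(1+r)G$. Therefore $H(G)\le(1+r)^2\eta\le8\eta$, which proves (b).

To prove (a), assume $\eta>0$ and $0\in G$. Put $L=5\sqrt\beta$ and $W=\eta L^{-2}1_{LA}$. By scaling, $\int\|\nabla u\|^2\ge\int Wu^2$ for all test functions $u$. For bounded $W$, this inequality implies that $-\Delta\psi=W\psi$ has a positive solution on $\mathbb R^p$. This is the Allegretto–Piepenbrink theorem; see Simon (1982), Section C.8. By elliptic regularity, $\psi$ is continuously differentiable. The field $V_0=-\nabla\psi/\psi$ satisfies, weakly,

$$\operatorname{div}V_0=\|V_0\|^2+W .$$

Testing against $u^2$ gives $\int\|V_0\|^2u^2\le4\int\|\nabla u\|^2$. So the integrals of $\|V_0\|^2$ over unit balls are bounded uniformly. Convolve $V_0$ and $W$ with a smooth probability density supported in $\{\|x\|<r\}$, and call the results $V_1$ and $W_1$. Then $V_1$ is regular and $\operatorname{div}V_1\ge\|V_1\|^2+W_1$.

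Two more averagings adapt this field to the error distribution. By (ii) and $k<3$, there is a bounded open convex set $\Omega\subset4\sqrt\beta A$ with $\lambda=\lambda(\Omega)\le1/(2\beta)$. Let $\varphi$ be its first eigenfunction, normalized to be a probability density and extended by zero. By Kato's inequality, $\Delta\varphi\ge-\lambda\varphi$ weakly on $\mathbb R^p$. Let $Y$ have density $\varphi$, and let $Z_1,Z_2,\dots$ be copies of $Z$, all independent. Define

$$V(x)=\sum_{n\ge0}2^{-n-1}E\,V_1(x+Y+Z_1+\dots+Z_n),\qquad F=\operatorname{div}V .$$

This field is regular, and

$$\|V\|^2\le F,\qquad\Delta F\ge-\lambda F,\qquad EF(x+Z)\le2F(x). \tag{6}$$

The first inequality follows from Jensen's inequality. The second is inherited from $\varphi$, because $\operatorname{div}V_1\ge0$. The third follows by shifting the index $n$. Also $A+\Omega\subset LA$, so the term $n=0$ gives $F\ge\eta/(2L^2)$ on $G$.

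When $R^2\le2\beta p$, we have $\lambda(SR)^2\le p$. Lemma 3 then gives $E[F(\theta+SZ)\mid R,S]\ge F(\theta)/2$. Moreover, $E[(R^2/p)1\{R^2\le2\beta p\}]\ge1/2$. Thus (1) and (6), with $a=1/8$, give

$$g(\theta,X-V(X)/8)\ge\frac{F(\theta)}{16}-\frac{2F(\theta)}{64}=\frac{F(\theta)}{32}.$$

This is nonnegative everywhere and at least $\eta/(1600\beta)$ on $G$.

q.e.d.

We next relate $k$ to curvature. For a nonempty compact convex set $K$, let $d_K$ be the distance to $K$ and $P_K$ the projection onto it. Let $Y$ have density proportional to $\exp(-d_K^2/2)$, and put

$$m(K)=E\,d_K(Y)^2 .$$

Integration by parts shows that $m(K)$ is the expected divergence of $y-P_K(y)$ at $Y$. If $K$ has a $C^2$ boundary, it follows that

$$m(K)=E\Big[1\{Y\notin K\}\Big(1+\sum_{i=1}^{p-1}\frac{t\kappa_i}{1+t\kappa_i}\Big)\Big],\qquad t=d_K(Y),$$

where the $\kappa_i$ are the principal curvatures at $P_K(Y)$. The sum is $t$ times the one estimated in the lemma of Bock and Klembeck. In the terminology of Lotz et al. (2020), $p-m(K)$ is the central intrinsic volume of $K/\sqrt{2\pi}$.

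**Theorem 4.** Let $G$ be nonempty, closed and convex. Let $m$ be the infimum of $m(K)$ over nonempty compact convex $K\subset G$. Then

$$c\min\{m,m^2\}\le k\le C\min\{m,m^2\}.$$

**Proof of Theorem 4.** Let $u^2$ be the density of $Y$. Then $4\int\|\nabla u\|^2=m(K)$. Also $\int d^2u^2\le m(K)$, because $K\subset G$. Hence $e(G)\le m$, and Theorem 1 for normal errors gives $k\le Cm$.

Write Steiner's formula as $\operatorname{vol}\{d_K\le t\}=\sum_ia_it^i$, where $a_0$ is the volume and $a_1$ the surface area of $K$. Integration in $t$ gives $m(K)=\sum_iiw_i$, where the probabilities $w_i$ are proportional to $a_i\int_0^\infty t^{i+1}e^{-t^2/2}dt$. If $m(K)\le1/2$, then $w_0\ge1/2$ and $w_1\le m(K)$. By (i),

$$\sqrt k\le a_1/a_0\le w_1/w_0\le2m(K).$$

This completes the upper bound on $k$.

Conversely, take $r>0$ and $h>h(G_r)$. By (i), there is a convex body $L\subset\overline{G_r}$ whose ratio of surface area to volume is at most $h$. Set $K=G\cap\{d_L\le r\}$. Every point of $L$ projects onto $G$ at a point of $K$, so

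$$\int e^{-d_K^2/2}\ge e^{-r^2/2}\operatorname{vol}(L).$$

By the Brunn–Minkowski inequality, $\log\operatorname{vol}\{d_L\le t\}$ is concave in $t$. Its derivative at zero is at most $h$. Thus

$$\operatorname{vol}\{d_K\le t\}\le\operatorname{vol}\{d_L\le r+t\}\le e^{h(r+t)}\operatorname{vol}(L).$$

Let $T$ be $\sqrt2$ times the length of a standard normal vector in the plane. Then $\Pr(T>t)=e^{-t^2/4}$, and Gaussian concentration gives $\log Ee^{hT}\le\sqrt\pi\,h+h^2$. By Jensen's inequality,

$$\frac{m(K)}4\le\log\frac{\int e^{-d_K^2/4}}{\int e^{-d_K^2/2}}=\log\frac{E\operatorname{vol}\{d_K\le T\}}{\int e^{-d_K^2/2}}\le\frac{r^2}2+hr+\sqrt\pi\,h+h^2 .$$

Letting $r$ and $h$ tend to $\sqrt k$ gives $m\le10k+8\sqrt k$. Hence $\min\{m,m^2\}\le Ck$.

q.e.d.

**Theorem 5.** Let $G$ be closed and convex with $k>2$, and let $Z$ be spherically symmetric with $ER^2\le p$. Let the loss be $\ell(\|\delta-\theta\|^2)$, where $\ell$ is nonnegative, nondecreasing and concave. Assume that its right derivative satisfies $0<E\ell'(R^2)<\infty$. If

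$$0<\gamma\le\frac{E[\ell'(R^2)\min\{R^2/p,1\}]}{E\ell'(R^2)},$$

then $\delta_\gamma$ dominates $X$. At every $\theta$, the reduction in risk is at least $E\ell'(R^2)$ times the right side of (5).

**Proof of Theorem 5.** By concavity,

$$\ell(R^2)-\ell(\|\delta_\gamma-\theta\|^2)\ge\ell'(R^2)\,(R^2-\|\delta_\gamma-\theta\|^2).$$

Weight the law of $Z$ by $\ell'(R^2)/E\ell'(R^2)$. The new law is spherically symmetric. Since $\ell'$ is nonincreasing, the mean of $R^2$ remains at most $p$. Apply Theorem 2 to this law.

q.e.d.

**Remark.** This weighting argument is due to Brandwein and Strawderman (1980), and was also used by Bock and Klembeck.

In the following examples, $Z$ is as in Theorem 1 and $\asymp$ allows factors depending only on $\beta$.

**Example 1.** Let $G$ be a convex body whose uniform distribution has covariance $\tau^2I$. Cubes, regular simplices and $\ell_q$ balls with $q\ge1$ are of this kind. Then $v(G)\asymp p/(1+\tau^2)$. The same holds for $v^*(G)$ when $p\ge1296$.

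For the upper bound on $k$ we use the reverse Faber–Krahn inequality $\lambda(G)\le Cp/\tau^2$. This form is in arXiv:2612.43060, Theorem 5.7; an affine version was proved by Colbrook and Stepaniants (2026). For a cube it is elementary. It gives $k\le h(G)^2\le4\lambda(G)\le Cp/\tau^2$, and also $k\le p$.

For the lower bound, let $G_0$ be the part of $G$ within $2\tau\sqrt p$ of its centroid. It has at least three quarters of the volume. The sets $(x+G_0)/2\subset G$ are disjoint for points $x\in G$ more than $4\tau\sqrt p$ apart. So $3^p$ balls of radius $4\tau\sqrt p$ cover $G$. The isoperimetric inequality then gives $h(G_r)\ge p/\{3(4\tau\sqrt p+r)\}$, and hence

$$k+4\tau\sqrt{pk}\ge p/3 .$$

This gives $k\ge cp/(1+\tau^2)$ and $k+\tau\sqrt k\ge\sqrt p/12$. Since $G$ contains a ball of radius $\tau$ (Kannan, Lovász and Simonovits (1995)), Theorems 1 and 3(c) apply.

In particular, take normal errors and a cube of half-side $4\sqrt{\log p}$. Then $v^*(G)\asymp p/\log p$. An estimator that equals $X$ on $G$ gains at most $E[\|Z\|^21\{X\notin G\}]$, which tends to zero when $\theta$ is the center of the cube.

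**Example 2.** Let $p=3$, and let $G$ be a box with half-sides $1\le a_1\le a_2\le a_3$. Then

$$v(G)\asymp\frac1{a_1^2},\qquad v^*(G)\asymp\frac1{a_1a_2\log(1+a_3/a_2)}.$$

Indeed, with the box centered at zero, $G\subset G_{\sqrt k}\subset3G$. So $k\asymp h(G)^2\asymp a_1^{-2}$ and $\eta\asymp H(G)$. The number $1/H(G)$ is the norm on $L^2(G)$ of the operator with kernel $1/(4\pi\|x-y\|)$. It lies between the average and the maximum over $G$ of the Newtonian potential of $G$. Both have order $a_1a_2\log(1+a_3/a_2)$. Thus the conclusion of Theorem 3(c) can fail without its hypothesis.

## Appendix

*Smoothing at radius* $\varepsilon$ means convolution with a smooth probability density supported in $\{\|x\|<\varepsilon\}$.

**Lemma 1.** Let $Z$ and $G$ be as in Theorem 1. Let $u\in C_c^\infty(\mathbb R^p)$ with $\int u^2=1$, and put $J=4\int\|\nabla u\|^2$ and $D=\int d^2u^2$. Then (2) holds. Moreover, $\int g(\theta,\delta)u(\theta)^2d\theta\le3\beta J$ for every estimator $\delta$.

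**Proof.** Let $P_\varepsilon$ be $P$ smoothed at radius $\varepsilon$. It takes values in $G$ and is within $\varepsilon$ of $P$. Since $P$ is the 1-Lipschitz gradient of a convex function, the Jacobian $Q$ of $P_\varepsilon$ is symmetric, with eigenvalues $q_i\in[0,1]$.

Let $Y$ have density $u^2$ and be independent of $Z$. Put

$$\theta=P_\varepsilon(Y),\qquad s=2\nabla u(Y)/u(Y),\qquad M=I-Q(Y).$$

Then $E\|s\|^2\le J$, and integration by parts gives

$$E\operatorname{tr}M=-E[(Y-P_\varepsilon(Y))^ts]\le(\sqrt D+\varepsilon)\sqrt J. \tag{7}$$

The Bayes risk of this prior is $p-E\|E[Z\mid X]\|^2$. Consequently, if a random vector $\Xi$ satisfies $E[\Xi\mid X]=E[Z\mid X]$, then no estimator has average gain above $E\|\Xi\|^2$. In particular, $v(G)\le E\|\Xi\|^2$. We construct such a vector. Let $\zeta$ be any function in $C_c^\infty(\mathbb R^p)$.

In the normal case, integration by parts first in $Z$ and then in $Y$ gives

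$$E[\zeta(X)QZ]=E[Q\nabla\zeta(X)]=-E[\zeta(X)s].$$

We may therefore take $\Xi=MZ-s$. Then $E\|\Xi\|^2\le E\operatorname{tr}M^2+J\le E\operatorname{tr}M+J$.

In the general case, integration by parts in $Z$ is available only along spheres. Fix a vector $e$ and define

$$\alpha(y,z)=(z^tQ(y)z)\,e-(e^tQ(y)z)\,z .$$

For fixed $z$, the vector $Q(y)z$ is the gradient of $z^tP_\varepsilon(y)$. The symmetry of the Hessian of this function gives $\operatorname{div}_y\alpha=0$. Integration by parts in $Y$ yields

$$E[\nabla\zeta(X)^tQ\alpha]=-E[\zeta(X)\,\alpha^ts]. \tag{8}$$

For fixed $y$, direct calculation gives

$$z^tQ\alpha=0,\qquad\operatorname{div}_z(Q\alpha)=e^t\{Q^2-(\operatorname{tr}Q)Q\}z .$$

If a smooth field is tangent to every sphere about the origin, its divergence has mean zero on each such sphere. (Apply the divergence theorem on balls and differentiate in the radius.) Using this for the field $\zeta(P_\varepsilon(y)+z)Q\alpha$ gives

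$$E[\nabla\zeta(X)^tQ\alpha]=E\big[\zeta(X)\,e^t\{(\operatorname{tr}Q)Q-Q^2\}Z\big]. \tag{9}$$

Since $e$ and $\zeta$ are arbitrary, (8) and (9) show that

$$E\big[\{(\operatorname{tr}Q)Q-Q^2\}Z+(Z^tQZ)s-(s^tZ)QZ\ \big|\ X\big]=0 .$$

We may therefore take

$$\Xi=\frac{\Gamma Z-\{(Z^tQZ)s-(s^tZ)QZ\}}{p-1},\qquad\Gamma=(p-1)I-(\operatorname{tr}Q)Q+Q^2 .$$

The eigenvalues of $\Gamma$ are $\sum_{l\ne i}(1-q_iq_l)$, and they lie in $[0,p-1]$. Because $1-q_iq_l\le(1-q_i)+(1-q_l)$, their sum is at most $2(p-1)\operatorname{tr}M$. Hence

$$E\|\Gamma Z\|^2=E\operatorname{tr}\Gamma^2\le2(p-1)^2E\operatorname{tr}M .$$

The vector in braces is $(sw^t-ws^t)Z$ with $w=QZ$. Its length is at most $\|s\|\,\|w\|\,R\le R^2\|s\|$. It is even in $Z$, whereas $\Gamma Z$ is odd, so the cross term has mean zero. As $p\ge3$,

$$E\|\Xi\|^2\le2E\operatorname{tr}M+\frac{\beta p^2}{(p-1)^2}J\le2E\operatorname{tr}M+3\beta J .$$

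Using (7) and letting $\varepsilon\to0$ proves (2). Replacing $P_\varepsilon$ by the identity map, so that $M=0$, proves the last assertion.

q.e.d.

**Lemma 2.**

(a) For $r>0$ there is a regular field $V$ with $\|V\|\le1$ and $\operatorname{div}V\ge0$ on $\mathbb R^p$, and with $\operatorname{div}V\ge h(G_r)$ on $G_{r/4}$.

(b) Let $A$ be an open convex set containing $\{\|x\|<\rho\}$, and suppose that $b=h(A)/2-1/\rho>0$. Put $N(x)=\inf\{t\ge1:x\in tA\}$. Then $H(A)\ge b^2/4$, and there is a regular field $V$ with $\operatorname{div}V\ge b/(2N^2)$ and $\|V\|^2\le2/N^2$.

**Proof.** Let $A$ be open and convex, and write $h=h(A)$. The functional $\nabla u\mapsto-h\int u$, defined for $u\in C_c^\infty(A)$, has norm at most one on a subspace of $L^1(A;\mathbb R^p)$. The Hahn–Banach theorem gives a Borel field $w$ with

$$\|w\|\le1,\qquad\operatorname{div}w=h\ \text{ weakly on }A .$$

Extend $w$ by zero outside $A$.

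(a) Take $A=G_r$. Let $\chi$ be smooth and nonincreasing, equal to one on $[0,r/2]$ and to zero on $[3r/4,\infty)$. Put

$$V_0=\chi(d)\,w+(1-\chi(d))\nabla d .$$

Outside $G$, the field $\nabla d$ is locally Lipschitz and has length one. Its divergence is nonnegative there because $d$ is convex. Hence $\|V_0\|\le1$ and, weakly,

$$\operatorname{div}V_0\ge h\chi(d)+\chi'(d)(w^t\nabla d-1)\ge h\chi(d).$$

Smoothing at radius $r/4$ gives $V$.

(b) Define

$$V_0(x)=\int_{N(x)}^\infty w(x/t)\,t^{-2}dt ,$$

so that $\|V_0\|\le1/N$. Let $\zeta\ge0$ be a test function. Put $\chi_\varepsilon(s)=\min\{1,(s-\varepsilon)_+/\varepsilon\}$. The function $\zeta\chi_\varepsilon(t-N)$ is Lipschitz and has compact support in $tA$, where $w(x/t)$ has divergence $h/t$. Since $\|\nabla N\|\le1/\rho$,

$$-\int\chi_\varepsilon(t-N)\,w(x/t)\cdot\nabla\zeta\,dx\ge\frac ht\int\zeta\chi_\varepsilon(t-N)\,dx-\frac1\rho\int\zeta\chi_\varepsilon'(t-N)\,dx .$$

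Multiply by $t^{-2}$, integrate over $t\ge1$, and let $\varepsilon\to0$. Dominated convergence gives

$$-\int V_0\cdot\nabla\zeta\ge\Big(\frac h2-\frac1\rho\Big)\int\frac{\zeta}{N^2}.$$

That is, $\operatorname{div}V_0\ge b/N^2$ weakly.

Taking $\zeta=u^2$ gives $b\int u^2/N^2\le2\int|u|\,\|\nabla u\|/N$. By the Cauchy–Schwarz inequality, $b^2\int u^2/N^2\le4\int\|\nabla u\|^2$. Since $N=1$ on $A$, this proves $H(A)\ge b^2/4$.

Finally, $N$ changes by a factor of at most $1.4$ over a distance $0.4\rho$, and $1.4^2<2$. Smoothing $V_0$ at that radius gives $V$.

q.e.d.

**Lemma 3.** Let $F\ge0$ be smooth on $\mathbb R^p$, with $\Delta F\ge-\lambda F$ for some $\lambda>0$. If $\lambda t^2\le p$, then $EF(x+tU)\ge F(x)/2$.

**Proof.** Put $f(t)=EF(x+tU)$ and $\phi(t)=E\cos(\sqrt\lambda\,tU_1)$. These spherical means satisfy

$$(t^{p-1}f')'\ge-\lambda t^{p-1}f,\qquad(t^{p-1}\phi')'=-\lambda t^{p-1}\phi .$$

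For $\lambda t^2\le p$ we have $\phi(t)\ge1-\lambda t^2/(2p)\ge1/2$. On that range, $t^{p-1}(f'\phi-f\phi')$ is nondecreasing, and it vanishes at zero. Thus $f/\phi$ is nondecreasing, and $f(t)\ge F(x)\phi(t)\ge F(x)/2$.

q.e.d.
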